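# Pessimistic Assortment Optimization without Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline assortment optimization under the multinomial logit (MNL) model with $d$-dimensional item features. The regret bound of Dong et al. (2023) grows with $d$ and needs the optimal assortment to appear in the data. Later bounds remove both drawbacks under a burn-in condition: every item ever displayed must have statistical leverage $O(1/d)$. We prove a dimension-free bound that holds for every design. It is expressed through the Fisher information of the *core*, the largest set of items whose mutual comparisons give each of them leverage at most $1/(K\,\mathrm{polylog})$, where $K$ is the assortment size. The core depends on the unknown parameter, and the other items may be covered arbitrarily badly. A polynomial-time algorithm attains the bound without knowing the core. A lower bound shows that the core's information cannot be replaced by that of the whole dataset. Our main tool is a stochastic update whose invariant law is exactly Gaussian and centered at the true parameter.

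## 1 Introduction

A seller who chooses an assortment from sales records has no control over what those records cover. Dong et al. (2023) addressed this with pessimism. Under the linear MNL model, their PASTA method has regret of order

$$\frac{r_{s^*}}{\pi_S(s^*)}\sqrt{\frac{C_A\,d}{n}\log\frac{\theta_{\max}}{\delta}} .$$

Here $\pi_S(s^*)$ is the probability that the optimal assortment $s^*$ is displayed, $r_{s^*}$ is its largest revenue, $1/C_A$ bounds the choice probabilities from below, and $\theta_{\max}$ bounds the parameter.

The sharpest subsequent guarantee we know is due to Han et al. (2025a) and Zhang et al. (2026). Let $x_j$ be the item features, $H$ the Fisher information of the data, and $p_j^*$ the choice probabilities under $s^*$. For revenues in $[0,1]$, their leading term is

$$\widetilde O\Big(\sqrt{\textstyle\sum_{j\in s^*}p_0^*p_j^*\,\|x_j\|^2_{H^{-1}}}\Big).\tag{1}$$

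The underlying confidence bound (Zhang et al., 2026, Theorem 3.2, without regularization) requires

$$\|x_j\|^2_{H^{-1}}\lesssim \frac1{d\log(N/\delta)}\quad\text{for every displayed item }j,\tag{2}$$

where $N$ is the number of items. This is a uniform coverage condition of the kind that pessimism was meant to avoid. One irrelevant item, displayed once and having a feature direction of its own, violates it. Even for balanced data it forces $n\gtrsim d^2$.

**Research Question:** *Can a seller obtain dimension-free regret from the well-covered part of a dataset, without knowing which part that is and without any coverage condition on the rest?*

**Major Contributions.** We answer yes (Theorem 6.2). The bound holds for every design and sample size, and uses the information of an unknown core of items. The core's leverage threshold involves neither $d$ nor an inverse choice probability. As a special case, (1) holds with $d$ in (2) replaced by a polylogarithm. We also show that some restriction to a core is necessary (Proposition 6.3). Throughout, "polylogarithm" means a fixed power of $B+\log(2nN/\delta)$, where $B$ bounds the utilities. The power is large, so the gain is theoretical.

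**Paper Organization.** Sections 2 and 3 cover earlier work and the model. Sections 4 and 5 reduce the problem to confidence intervals for utilities. Section 6 states the main results, and Section 7 gives the algorithm. The longer proofs are in the appendices.

## 2 Related Work

**Offline Assortment Optimization.** Dong et al. (2025) extend PASTA to other choice models and obtain the order $\sqrt{d/(n\pi_S(s^*))}$. For MNL without features, Han et al. (2025b) show that it suffices to cover the optimal items one by one. Their rank-breaking estimator does not pool information across items. The results of Han et al. (2025a) and Zhang et al. (2026) are the closest to ours.

**Confidence Bounds for Logit Models.** Condition (2) goes back to Jun et al. (2021), who leave the optimal burn-in open. Confidence ellipsoids need no burn-in but cost a factor $\sqrt d$ (Faury et al., 2020; Lee and Oh, 2024). They can be more informative than our intervals outside the core, and the two can be intersected.

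**Origins of the Techniques.** Measuring a parameter by letting an auxiliary variable exchange a conserved statistic with the system is the "demon" method of Creutz (1983) and Hasenbusch et al. (1994). The rating system of Bolsinova et al. (2022) likewise has an explicit invariant law. We use a Gaussian auxiliary variable and prove that it converges from a cold start. Our item selection borrows from graph cores (Seidman, 1983) and sample compression (Littlestone and Warmuth, 1986). The lower bound is an incidental-parameter construction in the spirit of Neyman and Scott (1948).

## 3 Preliminary

Item $j\in[N]$ has a feature $x_j\in\mathbb R^d$, a revenue $r_j\ge0$ and a utility $u_j^*=x_j^\top\theta^*$. Index $0$ means no purchase, with $x_0=0$ and $r_0=0$. Write $W^+=W\cup\{0\}$, $x_{ij}=x_i-x_j$ and $r_s=\max_{j\in s}r_j$. Under utilities $u$, assortment $s$ earns

$$\mathcal V(s;u)=\frac{\sum_{j\in s}r_je^{u_j}}{1+\sum_{j\in s}e^{u_j}} .$$

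Let $s^*$ maximize $\mathcal V(\cdot\,;u^*)$ over a feasible family $\mathbb S$, with value $\mathcal V^*$. The regret of $s$ is $\mathcal R(s)=\mathcal V^*-\mathcal V(s;u^*)$.

The data are assortments and choices $(S_t,A_t)_{t\le n}$. Put $K=\max_t|S_t|$ and $\mathcal D=\bigcup_tS_t$. Let $p_t^W(\theta)$ be the probability vector proportional to $e^{x_j^\top\theta}$ on $(S_t\cap W)^+$ and zero elsewhere. Abbreviate $p_t^W=p_t^W(\theta^*)$ and $p_t=p_t^{[N]}$.

**Assumption 3.1.**
(I) [Independence] Given $S_1,\dots,S_n$, the choices $A_t$ are independent with laws $p_t$.
(II) [Bounded Utilities] $\max_j|u^*_j|\le B$ for a known $B$.

This includes the i.i.d. model with a compact parameter set used by Dong et al. (2023). We condition on the assortments throughout.

For a nonnegative vector $q$, let $q(W^+)=\sum_{j\in W^+}q_j$ and define

$$H(q,W)=\sum_{i<j\in W^+}\frac{q_iq_j}{q(W^+)}\,x_{ij}x_{ij}^\top,\qquad\text{so that}\qquad y^\top H(q,W)y=\min_{c\in\mathbb R}\sum_{j\in W^+}q_j(x_j^\top y-c)^2.\tag{3}$$

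Thus $H(q,W)$ is homogeneous of degree one in $q$, and nondecreasing in both $q$ and $W$. The matrix

$$H_{\mathcal C}=\sum_{t\le n}H(p_t,\mathcal C)$$

is the Fisher information carried by the choices made within $\mathcal C^+$. In particular, $H_{\mathcal D}$ is the matrix $H$ in (1). For $M\succeq0$, set $\|x\|_{M^{-1}}=\sup\{x^\top y:y^\top My\le1\}$, which is infinite outside the range of $M$.

**Definition 3.1 (Core).** A matrix $M$ *$\ell$-covers* $W$ if $M\succeq\ell\,x_jx_j^\top$ for all $j\in W$. Equivalently, each leverage $\|x_j\|^2_{M^{-1}}$ is at most $1/\ell$. A set $\mathcal C\subseteq\mathcal D$ is *$\ell$-self-covered* if $H_{\mathcal C}$ $\ell$-covers $\mathcal C$. By monotonicity, the union of all such sets is again one. We call it the *$\ell$-core*.

Taking $c=0$ in (3) gives

$$H(q,W)\preceq M/\ell\qquad\text{if $M$ $\ell$-covers $W$ and }q(W^+)\le1.\tag{4}$$

The letter $C$ denotes absolute constants.

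## 4 Pessimistic Optimization over a Box

Let $\Omega\subseteq[-B,B]^N$ be a product of confidence intervals. Let $n_s$ count the displays of $s$, and let $\bar n\le n$ be the number of distinct displayed assortments. We output a maximizer $\widehat s\in\mathbb S$ of

$$\underline{\mathcal V}(s)=\max\Big\{\min_{u\in\Omega}\mathcal V(s;u),\ \ \frac1{n_s}\sum_{t:S_t=s}r_{A_t}-r_s\sqrt{\frac{\log(4\bar n/\delta)}{2n_s}}\Big\}.$$

The second entry is omitted when $n_s=0$. It is the usual lower confidence bound for offline bandits (see Rashidinejad et al., 2021).

The first entry is a robust assortment objective of the kind studied by Rusmevichientong and Topaloglu (2012). It is at least $c$ exactly when $\sum_{j\in s}\min_{u_j}e^{u_j}(r_j-c)\ge c$. Bisection on $c$ therefore reduces its maximization to linear optimization over $\mathbb S$, which is a linear program under totally unimodular constraints.

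## 5 Theoretical Results

The regret depends only on the intervals of the items in $s^*$.

**Lemma 5.1.** Outside an event of probability $\delta/2$, the following hold whenever $\Omega$ contains $u^*$ and has side lengths at most $\varepsilon_1,\dots,\varepsilon_N$.

- (I) If $\varepsilon_j\le1$ for all $j\in s^*$, then $\mathcal R(\widehat s)\le5\sum_{j\in s^*}p_j^*\,|r_j-\mathcal V^*|\,\varepsilon_j$.
- (II) If $\mathbb S$ is closed under nonempty subsets, then $\mathcal R(\widehat s)\le2r_{s^*}\sum_{j\in s^*}p_j^*\min\{1,\varepsilon_j\}$.
- (III) $\mathcal R(\widehat s)\le r_{s^*}\sqrt{2\log(4\bar n/\delta)/n_{s^*}}$.

*Proof.* By Hoeffding's inequality, all $\bar n$ empirical revenues are within their margins of the truth with probability $1-\delta/2$. Then $\underline{\mathcal V}\le\mathcal V(\cdot\,;u^*)$, so $\mathcal R(\widehat s)\le\mathcal V^*-\underline{\mathcal V}(s^*)$. This gives (III).

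For $u\in\Omega$, put $b_j=1-e^{u_j-u_j^*}$. Then

$$\mathcal V^*-\mathcal V(s^*;u)=\frac{\sum_{j\in s^*}p_j^*b_j(r_j-\mathcal V^*)}{1-\sum_{j\in s^*}p_j^*b_j}.$$

In case (I), the denominator is at least $1/e$ and $|b_j|\le(e-1)\varepsilon_j$.

In case (II), $r_j\ge\mathcal V^*$ on $s^*$, since otherwise deleting $j$ would raise the revenue. Also $b_j\le\min\{1,\varepsilon_j\}$. If the sum in (II) is at most $1/2$, the denominator is at least $1/2$ and the claim follows. Otherwise the bound exceeds $r_{s^*}$ and is trivial. ∎

## 6 Application: Linear Utilities under Arbitrary Coverage

For a sufficiently large absolute constant $C_0$, let

$$L=\big\lceil C_0\big(B+\log(2nN/\delta)\big)\big\rceil .$$

Call the $KL^{17}$-core *admissible*. Also call $\mathcal D$, or a singleton in $\mathcal D$, admissible if it is $L^{17}$-self-covered. Define

$$\varepsilon_j=C\sqrt{\log(2N/\delta)}\ \min_{\mathcal C\text{ admissible}}\|x_j\|_{H_{\mathcal C}^{-1}}.\tag{5}$$

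Item $j$ need not belong to $\mathcal C$, and need never have been displayed. By monotonicity, the minimum is at least as good as that given by any $KL^{17}$-self-covered set.

**Lemma 6.1.** Under Assumption 3.1, with probability at least $1-\delta/2$, the box constructed in Section 7 contains $u^*$ and has side lengths at most (5).

Lemmas 5.1 and 6.1 give the main result.

**Theorem 6.2.** Let Assumption 3.1 hold, with arbitrary features, assortments and sample size. Fix $\delta\in(0,1)$ and define $\varepsilon_j$ by (5). With probability at least $1-\delta$, the assortment $\widehat s$ satisfies (I), (II) and (III) of Lemma 5.1. In particular, if $\mathbb S$ is closed under nonempty subsets and $\mathcal C$ is the $KL^{17}$-core, then

$$\mathcal R(\widehat s)\le C\,r_{s^*}\sum_{j\in s^*}p_j^*\min\Big\{1,\ \|x_j\|_{H_{\mathcal C}^{-1}}\sqrt{\log(2N/\delta)}\Big\}.$$

**Comparison with (1).** For subset-closed $\mathbb S$, the terms $p_j^*(r_j-\mathcal V^*)$ are nonnegative and sum to $p_0^*\mathcal V^*$. By (I) and Cauchy–Schwarz,

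$$\mathcal R(\widehat s)\le5r_{s^*}\Big(\sum_{j\in s^*}p_0^*p_j^*\varepsilon_j^2\Big)^{1/2}+r_{s^*}\max_{j\in s^*}\varepsilon_j^2 .$$

With $\mathcal C=\mathcal D$, this is (1) under leverage $L^{-17}$ in place of (2). With $\mathcal C$ the core, no uniform leverage condition is needed at all.

For example, let some unknown set $\mathcal C\supseteq s^*$ have unit features spanning $d_0$ dimensions, with $H_{\mathcal C}\gtrsim(n/d_0)\,\mathrm{Id}$ on that span. The regret is then $O(r_{s^*}\sqrt{d_0\log(2N/\delta)/n})$ once $n\gtrsim d_0KL^{17}$, whatever else the data contain.

**Comparison with item coverage.** Suppose $u_j^*\le0$, $r_j\le1$ and $|s^*|\le K$, and each item of $s^*$ is displayed at least $n_{\min}$ times. Then $H_{\{j\}}\succeq n_{\min}e^{u_j^*}x_jx_j^\top/(2K+2)$. Using singletons in (II) gives the order $K\sqrt{\log(2N/\delta)/n_{\min}}+K^2L^{17}/n_{\min}$. The leading term is the near-minimax rate of Han et al. (2025b).

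**Comparison with PASTA.** For i.i.d. assortments, (III) and a Chernoff bound on $n_{s^*}$ give the order $r_{s^*}\sqrt{\log(2\bar n/\delta)/(n\pi_S(s^*))}$, free of $d$ and $C_A$. This part is elementary. The new content is Lemma 6.1, which remains informative when $\pi_S(s^*)=0$.

The next result shows that information outside the core can be useless.

**Proposition 6.3.** For every $\ell\ge1$ there is $c>0$ with the following property. For all $n_0,T\ge1$, there is a family of instances with a common design, $K=1$, $B=2$ and $N=2T+2$, such that:

- $\mathcal D$ is $\ell$-self-covered in every instance;
- the optimal item $j$ always satisfies $\|x_j\|^2_{H_{\mathcal D}^{-1}}\le1/T$ and $\|x_j\|^2_{H_{\{1\}}^{-1}}\le10/n_0$;
- every rule has regret at least $c/\sqrt{n_0}$ with probability at least $1/4$ on some instance.

Take $T=n_0^2$ with $n_0$ large. Theorem 6.2 then gives $\widetilde O(n_0^{-1/2})$, which is tight. Using $H_{\mathcal D}$ would promise the impossible rate $\widetilde O(1/n_0)$. Hence $L^{17}$ cannot be replaced by any constant.

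## 7 Algorithm

The procedure runs for $L$ rounds and maintains an item set $I$, a pool $U$ of unread observations, and an estimate $\theta$. Each round discards badly covered items and refits $\theta$. Put $\lambda=L^{14}$ and $q_t=p_t^I(\theta)$.

### 7.1 Item Selection

An inaccurate $\theta$ can make a core item look badly covered. The following routine therefore takes a set $Z\subseteq I$ of protected items, and *pins* them instead of deleting them.

**Peel$(Z)$.** Start with $W=I$ and $P=\emptyset$, and maintain

$$M=\sum_{t\in U}H(q_t,W)+8\lambda\sum_{j\in P}x_jx_j^\top .$$

While $M$ does not $\lambda$-cover $W$, use a fixed deterministic rule, depending only on $(M,W)$, to find $j\in W$ and $y$ with

$$y^\top My<\lambda,\qquad x_j^\top y=\max_{i\in W}|x_i^\top y|=1.\tag{6}$$

Rescaling any violating direction produces such a pair. If $j\in Z$, add $j$ to $P$. Otherwise delete $j$ from $W$. Finally, return $(W,P,M)$.

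No item is selected twice, so there are at most $N$ steps.

### 7.2 Parameter Updates

The updates act on a vector $z$ and a positive definite matrix $\Sigma$ on the span of $\{x_j:j\in W\}$.

- **Exchange** with an observation $t$ such that $A_t=i\in W^+$. Draw $j\in(S_t\cap W)^+$ with probability
$$\pi_t(j\mid z,i)\propto\exp\big(x_j^\top z-\tfrac12\|x_{ij}\|_\Sigma^2\big),$$
and replace $z$ by $z+\Sigma x_{ij}$.
- **Confine.** Replace $z$ by the minimizer over $z'$ of $\frac12\|z'-z\|^2_{\Sigma^{-1}}+\Psi(z')$, where $\Psi(z')=e^{-3L}\sum_{j\in W}\cosh(x_j^\top z')$.
- **Smooth.** Add independent $\mathcal N(0,\Sigma/L)$ noise to $z$, then multiply $\Sigma$ by $1+1/L$.

An exchange preserves $\mathcal N(\theta^*,\Sigma)$ exactly, although it does not use $\theta^*$ (Lemma B.1).

### 7.3 The Complete Procedure

**Algorithm 1** (input: a starting set $I_0$). Set $I=I_0$, $U=[n]$ and $\theta=0$. For $k=1,\dots,L$:

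1. Remove from $U$ every $t$ with $A_t\notin I^+$.
2. Give each $t\in U$ an independent exponential clock $c_t$ of rate one. Let $U'=\{t\in U:c_t>2L^{-2}\}$.
3. For $Z\subseteq I$, define
$$J_Z=\sum_{t:\,c_t\le L^{-2},\,A_t\in Z^+}\ \ \sum_{j\in Z^+:\,q_{tj}\ge q_{tA_t}}x_{A_tj}x_{A_tj}^\top .$$
Let $\widehat Z$ be the largest $Z$ that is $K\lambda$-covered by $J_Z$. Since $J_Z$ is monotone in $Z$, repeatedly deleting violating items finds it.
4. Take $(W,P,M)$ from Peel$(I)$ if it uses at most $e^{L/2-k}$ pins, and from Peel$(\widehat Z)$ otherwise. Put $\widehat H=\sum_{t\in U'}H(q_t,W)$.
5. Set $\Sigma=L^6M^{-1}$, draw $z\sim\mathcal N(0,\Sigma)$, and start at time $L^{-2}$. Run $L$ consecutive epochs with independent lengths uniform on $[0,L^{-3}]$. Confine at the start of each epoch. Whenever a clock $c_t$ rings and $A_t\in W^+$, exchange and then confine. Smooth between epochs.
6. If $k<L$, set $(I,U,\theta)=(W,U',z)$.

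After the last round, return $\widehat H$ and

$$\widehat\theta=z+\widehat H^{\dagger}\sum_{t\in U':\,A_t\in W^+}\psi_t(z,A_t),\qquad\psi_t(z,i)=\sum_j\pi_t(j\mid z,i)\,x_{ij}.$$

Run Algorithm 1 with $I_0=\mathcal D$ and with each singleton in $\mathcal D$. The $j$-th side of $\Omega$ is the intersection of $[-B,B]$ with the intervals

$$x_j^\top\widehat\theta\pm C\sqrt{\log(2N/\delta)}\,\|x_j\|_{\widehat H^{-1}}$$

from all runs. If a side is empty, output any assortment.

The cost is polynomial in $n,N,d,L$. Each confinement is a smooth, strongly convex minimization, which we treat as solved exactly.

## 8 Conclusion

Dimension-free regret in offline assortment optimization does not require uniform coverage. It suffices that some unknown set of items covers itself and is informative about the optimal items. We have not optimized the exponent $17$. We do not know whether the factor $K$ in the core's threshold, or the polynomial dependence of that threshold on $B$, is necessary.

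## Appendix A: Proof of Theoretical Results

Constants $C$ do not depend on $C_0$, so $C/L$ is as small as we wish. We write $\iota$ for any quantity bounded by $e^{-3L}$ times a fixed polynomial in $n,N,L,e^B$. For large $C_0$, each such polynomial is at most $e^{L/100}$. In Step 5 and the final correction, we identify $\theta^*$ with its projection on the span of $\{x_j:j\in W\}$.

Besides standard scalar inequalities and Gaussian concentration, we use three results.

- **(T1)** (Tropp, 2012). Let $X_t$ be independent with $0\preceq X_t\preceq M/\ell$, where $M$ has rank at most $N$. If $\sum\mathbb EX_t\succeq M$ and $\eta\in(0,1)$, then $\sum X_t\succeq(1-\eta)M$ with probability at least $1-Ne^{-\eta^2\ell/2}$. If $\sum\mathbb EX_t\preceq M/24$, then $\sum X_t\preceq M/4$ with probability at least $1-N2^{-\ell/4}$.
- **(T2)** (Talagrand, 1995, Theorem 3.1.1). Let $R$ be a random subset of a finite set with independent memberships, and let $\mathcal A$ be a family of subsets. With probability at least $1-2^{-m}/\mathbb P(R\in\mathcal A)^2$, some two members of $\mathcal A$ together contain all but at most $m$ elements of $R$.
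- **(T3)** (Gross, 1975). If $\mu$ has density $F$ relative to a Gaussian $\gamma$ with covariance $s\,\mathrm{Id}$, then $\mathrm{KL}(\mu\|\gamma)\le\frac s2\mathbb E_\mu|\nabla\log F|^2$.

After Step 1 of any round, the choices in the pool have been inspected only for membership in nested sets, each selected before the inspection. Given the history, they are therefore independent with laws $p_t^I$. In Sections A.1 and A.2 we condition on this history.

For probability vectors $p,q$ with a common support, call $j$ *bad* if $|\log(p_j/q_j)|>4$. Put

$$\mathrm{bad}(p,q)=\sum_{j\text{ bad}}(p_j+q_j),\qquad\mathrm{err}=\sum_{t\in U}\mathrm{bad}(p_t^I,q_t)\le2n .$$

A *pair matrix* on $W$ is a sum $\sum_{i<j\in W^+}w_{ij}x_{ij}x_{ij}^\top$ with $w_{ij}\ge0$. Its *weight* is $\sum w_{ij}$.

### A.1 Analysis of Item Selection

**Lemma A.1.** Suppose Peel$(Z)$ pins $j_1,\dots,j_m$ in this order, and let $Y=[y_1,\dots,y_m]$ collect the corresponding directions from (6). If a pair matrix $J$ on $Z$ has weight at most $nN$ and $\ell$-covers $Z$, with $\ell\ge8$, then its coefficients satisfy

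$$\ell m\le8L\sum w_{ij}\min\{1,|Y^\top x_{ij}|^2\}.$$

*Proof.* Let $G=Y^\top JY$ and $\widetilde G=G+(\ell/8)\mathrm{Id}$. The covering property gives $\|Y^\top x_j\|^2_{\widetilde G^{-1}}\le1/\ell$ for $j\in Z$.

Let $\xi_a$ be $Y^\top x_{j_a}$ with its coordinates $b>a$ set to zero. Its $a$-th coordinate is $1$, so $\Xi=[\xi_1,\dots,\xi_m]$ has determinant one. By (6) and the pin term in $M$, we have $\sum_{a<b}(x_{j_a}^\top y_b)^2\le1/8$ for each $b$. Hence

$$\mathrm{tr}(\Xi^\top\widetilde G^{-1}\Xi)\le\frac{2m}\ell+2\cdot\frac8\ell\cdot\frac m8=\frac{4m}\ell .$$

By AM–GM, $\det\widetilde G^{-1}\le(4/\ell)^m$, that is, $\det(\mathrm{Id}+8G/\ell)\ge2^m$.

Protected items are never deleted, so $|x_j^\top y_b|\le1$ on $Z$. Each eigenvalue $s$ of $8G/\ell$ is thus at most $4nN^2$, and satisfies $\log_2(1+s)\le Ls/(1+s)$. Summing over eigenvalues,

$$m\le L\,\mathrm{tr}(G\widetilde G^{-1})=L\sum w_{ij}\|Y^\top x_{ij}\|^2_{\widetilde G^{-1}}.$$

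Each squared norm is at most $\min\{4/\ell,\ 8|Y^\top x_{ij}|^2/\ell\}$. ∎

**Lemma A.2.**

- (a) If $\sum_{t\in U}H(p_t^I,I)$ $L^{16}$-covers $I$, then Peel$(I)$ uses at most $\mathrm{err}/\lambda$ pins.
- (b) With probability $1-\iota$, Peel$(\widehat Z)$ uses at most $\mathrm{err}/\lambda$ pins.
- (c) With probability $1-\iota$, the output of Step 4 satisfies $M\preceq2\widehat H+E$ for a pair matrix $E$ on $W$ of weight at most $C\lambda|P|$.

*Proof.* By (6) and monotonicity, a run with $m$ pins and final set $W$ satisfies

$$\sum_{t\in U}\mathrm{tr}\big(Y^\top H(q_t,W)Y\big)\le m\lambda.\tag{7}$$

(a) Here $W=I$. A pair with no bad endpoint has $p^I_{ti}p^I_{tj}\le e^8q_{ti}q_{tj}$. The other pairs have total true weight at most $\mathrm{err}$. Lemma A.1 and (7) give $L^{16}m\le8L(e^8m\lambda+\mathrm{err})$, so $\lambda m\le\mathrm{err}$.

(b) A run whose pin set is $P$ coincides with Peel$(P)$. Hence there are at most $N^m$ possible runs with $m$ pins, all determined before the clocks are drawn. Fix one with $m\ge1$ and define the independent variables

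$$X_t=\mathbf 1\{c_t\le L^{-2},A_t\in W^+\}\sum_{j\in W^+:\,q_{tj}\ge q_{tA_t}}\min\{1,|Y^\top x_{A_tj}|^2\}\in[0,K].$$

Bad values of $A_t$ contribute at most $KL^{-2}\,\mathrm{err}$ to $\sum_t\mathbb EX_t$. For any other value $i$, we have $p^I_{ti}\le e^4\min\{q_{ti},q_{tj}\}$ in every term. By (3),

$$\sum_{i\ne j\in W^+}\min\{q_{ti},q_{tj}\}(x_{ij}^\top y)^2\le4K\,y^\top H(q_t,W)y .$$

With (7), this gives $\sum_t\mathbb EX_t\le CKL^{-2}(\mathrm{err}+m\lambda)$.

A Chernoff bound gives $\sum X_t\le2\sum\mathbb EX_t+4KLm$ with probability at least $1-e^{-4Lm}$. By a union bound, this holds for all runs with $m\ge1$, with probability $1-\iota$.

For the realized run, $\widehat Z\subseteq W$. Applying Lemma A.1 to $J_{\widehat Z}$ yields

$$K\lambda m\le8L\sum X_t\le CKL^{-1}(\mathrm{err}+m\lambda)+CKL^2m,$$

and so $\lambda m\le\mathrm{err}$.

(c) Fix a possible run with $m$ pins, and let $R=U\setminus U'$. Let $\mathcal A$ consist of the sets $R'\subseteq U$ with $\sum_{t\in R'}H(q_t,W)\preceq M/4$. By (4) and (T1), $\mathbb P(R\in\mathcal A)\ge1-\iota$. This settles the single possible run with $m=0$.

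For $m\ge1$, (T2) shows that, with probability at least $1-4e^{-4Lm}$, the set $R$ lies in the union of two members of $\mathcal A$ and a set $R_0$ of size at most $6Lm$. Then

$$M\preceq\widehat H+\tfrac12M+\sum_{t\in R_0}H(q_t,W)+8\lambda\sum_{j\in P}x_jx_j^\top .$$

Rearrange and take a union bound over runs. ∎

### A.2 Analysis of One Round

The *schedule* of a round consists of the history, the clocks, the choices read in Step 3, the epoch lengths, and the indicators $\mathbf 1\{A_t\in W^+\}$ met in Step 5. Given the schedule, the exchanged choices are independent with laws $p_t^W$. At any moment, let $D$ be the KL divergence of the conditional law of $z$ from $\mathcal N(\theta^*,\Sigma)$. That conditional law depends only on the part of the schedule that has already occurred.

**Lemma A.3.** Let $\Gamma=\mathrm{err}+\lambda\,\mathbb E|P|$. At the end of Step 5, $\mathbb ED\le C\Gamma+\iota$. The next round's error satisfies $\mathbb E\,\mathrm{err}'\le C\Gamma/L+\iota$.

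*Proof.* **Comparison with the true information.** Fix $t$ and write $p=p_t^I$, $q=q_t$. We claim that $H(q,W)\preceq2e^{12}H(p,W)+E_t$ for a pair matrix $E_t$ of weight at most $\mathrm{bad}(p,q)$.

If $p(W^+)\le2e^4q(W^+)$, compare the coefficients in (3) and put the pairs with a bad endpoint into $E_t$. Otherwise the bad items have $p$-mass at least $q(W^+)$, and we take $E_t=H(q,W)$.

Combining the claim with Lemma A.2(c),

$$M\preceq C\sum_{t\in U'}p_t^I(W^+)\sum_{i<j}p^W_{ti}p^W_{tj}\,x_{ij}x_{ij}^\top+E,\tag{8}$$

where $E$ is a pair matrix on $W$ whose weight $w$ satisfies $\mathbb Ew\le C\Gamma+\iota$. On the exceptional event we take $E=M$, which has weight at most $n+8\lambda N$.

**One epoch.** Suppose an epoch starts with divergence $D_0$ and ends with conditional law $\mu$. By Lemma B.1, an exchange with observation $t$ lowers $D$ by at least a quantity $\Delta_t\ge0$, which depends on the current law. By Lemma B.3, all confinements together raise $D$ by at most $\iota$. The final divergence is therefore at most $D_0+\iota$. Since the last operation is a confinement, also $\mathbb E_\mu\Psi\le D_0+\iota$.

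Imagine continuing the epoch for the full time $L^{-3}$. The quantities $\Delta_t$ of its exchanges sum to at most $D_0+\iota$. An observation whose clock has not yet rung triggers an exchange at rate $p_t^I(W^+)$. The actual length is uniform and independent, and no clock in $U'$ has rung. Hence

$$Q:=\sum_{t\in U'}p_t^I(W^+)\Delta_t(\mu)\qquad\text{satisfies}\qquad\mathbb EQ\le L^3\,\mathbb ED_0+\iota.\tag{9}$$

Since $\Sigma^{-1}\preceq L^{-6}M$, we can apply Lemma B.5 with the weights in (8). We use Lemma B.1 for the first sum in (8), and $\mathcal E_{ij}\le2$ for $E$. The next epoch then starts with divergence

$$D_1\le CL^{-4}(Q+w)+\iota(1+D_0).$$

Taking expectations gives $\mathbb ED_1\le(C/L)\,\mathbb ED_0+CL^{-4}\Gamma+\iota$.

**Iteration.** The first epoch starts with divergence $\frac12L^{-6}\theta^{*\top}M\theta^*\le B^2(n+8\lambda N)$. After $L-1$ contractions, the last epoch starts with $\mathbb ED_0\le CL^{-4}\Gamma+\iota$. This proves the first claim.

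Each $t\in U'$ survives the next Step 1 with probability $p_t^I(W^+)$, independently of $z$. By Lemma B.2 and (9) for the last epoch, $\mathbb E\,\mathrm{err}'\le C\,\mathbb EQ+\iota\le C\Gamma/L+\iota$. ∎

### A.3 Survival of the Core

**Lemma A.4.** Suppose that $\mathcal C\subseteq I_0$ is $KL^{17}$-self-covered, or that $\mathcal C=I_0$ is $L^{17}$-self-covered. With probability at least $1-e^{-L/3}$, every round has

$$\mathcal C\subseteq W\qquad\text{and}\qquad F:=\sum_{t\in U}H(p_t^I,\mathcal C)\succeq\tfrac12H_{\mathcal C}.$$

*Proof.* While no item of $\mathcal C$ has been deleted, $F$ evolves from $H_{\mathcal C}$ by two kinds of conditionally independent thinning.

- Step 1 renormalizes the surviving probability vectors. By homogeneity, it preserves the conditional mean of $F$.
- Passing from $U$ to $U'$ multiplies the mean by $\exp(-2L^{-2})$.

By (4), every summand is at most $H_{\mathcal C}/L^{17}$. Apply (T1) inductively with $\eta=L^{-2}$. Except with probability $\iota$, each round shrinks $F$ by at most the factor $1-4L^{-2}$. Thus $F\succeq H_{\mathcal C}/2$ until an item of $\mathcal C$ is deleted. It remains to exclude a first deletion.

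*First case.* For each $t\in U$, a pair $i,j\in\mathcal C^+$ enters $J_{\mathcal C}$ with probability at least

$$\frac{\min\{p^I_{ti},p^I_{tj}\}}{2L^2}\ge\frac{p^I_{ti}p^I_{tj}}{2L^2\,p_t^I(\mathcal C^+)},$$

however inaccurate $\theta$ is. Hence $\mathbb EJ_{\mathcal C}\succeq H_{\mathcal C}/(4L^2)$. Each observation contributes at most $K$ nonzero pairs, and so at most $4H_{\mathcal C}/L^{17}$. By (T1), $J_{\mathcal C}\succeq H_{\mathcal C}/(8L^2)$ with probability $1-\iota$. This matrix $K\lambda$-covers $\mathcal C$, so $\mathcal C\subseteq\widehat Z\subseteq W$.

*Second case.* Let $\mathcal G_k$ be the event that Peel$(I)$ was accepted in all rounds before $k$ and that $F\succeq H_{\mathcal C}/2$ through round $k$. On $\mathcal G_k$, Lemma A.2(a,b) gives $\Gamma_k\le2\,\mathrm{err}_k+\iota$. By Lemma A.3 and induction,

$$\mathbb E[\mathrm{err}_k;\mathcal G_k]\le2ne^{1-k}+\iota .$$

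On $\mathcal G_k$, a rejection of Peel$(I)$ in round $k$ requires $\mathrm{err}_k>e^{L/2-k}$. Markov's inequality and a sum over $k$ finish the proof. ∎

### A.4 Proof of Lemma 6.1

Fix one run of Algorithm 1.

**The last two rounds.** By Step 4 and Lemma A.2(b), $\Gamma_k\le2\,\mathrm{err}_k+\lambda e^{L/2-k}+\iota$, with no coverage assumption. Lemma A.3 then gives $\mathbb E\,\mathrm{err}_k\le\lambda e^{L/2-k}$ by induction. So rounds $L-1$ and $L$ end with $\mathbb ED\le C\lambda e^{-L/2}$. By Pinsker's inequality, at a cost of $e^{-L/5}$ in probability, we may treat the output $z$ of either round as exactly $\mathcal N(\theta^*,\Sigma)$ given its schedule.

Since $\Sigma\preceq3L^6M^{-1}$, we have $\|x_j\|^2_\Sigma\le3L^{-8}$ on $W$. The convex set

$$\mathcal K=\{z:|x_j^\top(z-\theta^*)|\le L^{-3}\text{ for all }j\in W\}$$

thus has Gaussian probability at least $1-2Ne^{-L^2/6}$.

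Apply this to round $L-1$. Except with probability $Ce^{-L/5}$, round $L$ has $|\log(q_{tj}/p^I_{tj})|\le2L^{-3}$ throughout, and hence $\mathrm{err}=0$. By Step 4 and Lemma A.2(b,c), with a further loss of $\iota$ in probability,

$$P=\emptyset,\qquad M/2\preceq\widehat H\preceq M .$$

Condition on a schedule of round $L$ with these properties.

**The correction is unbiased.** Fix $x$ in the range of $\widehat H$; other directions receive infinite intervals. Put $y=\widehat H^{-1}x$ and $\sigma=\|x\|_{\widehat H^{-1}}$. Given $z$, the mean of $x^\top(\widehat\theta-\theta^*)$ is

$$g(z)=x^\top(z-\theta^*)+\sum_{t\in U'}\sum_{i\in W^+}p^I_{ti}\,y^\top\psi_t(z,i).$$

For Gaussian $z$, the index drawn in an exchange has the same law as the observed choice (Lemma B.1). Hence $\mathbb Eg(z)=0$.

**Fluctuation due to $z$.** Differentiation gives

$$\nabla g(z)=(\widehat H-G(z))y,\qquad G(z)=\sum_{t\in U'}\sum_{i\in W^+}p^I_{ti}\,H\big(\pi_t(\cdot\mid z,i),W\big).$$

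On $\mathcal K$, the ratio of $p_t^I(W^+)\pi_t(j\mid z,i)$ to $q_{tj}$ is $1+O(L^{-3})$. By (3), $G(z)$ lies between $(1\pm CL^{-3})\widehat H$. Because $\Sigma\preceq3L^6\widehat H^{-1}$, it follows that $\|\nabla g\|_\Sigma\le C\sigma$ on $\mathcal K$. Everywhere, (4) gives $G\preceq n\widehat H$, and so $\|\nabla g\|_\Sigma\le CnL^3\sigma$.

Let $\Pi$ be the projection onto $\mathcal K$ in the $\Sigma^{-1}$-norm. Then $g\circ\Pi$ is $C\sigma$-Lipschitz in that norm. By Cauchy–Schwarz,

$$|\mathbb Eg(\Pi z)|=|\mathbb E[g(\Pi z)-g(z)]|\le CnL^3\sigma\sqrt{N\,\mathbb P(z\notin\mathcal K)}\le\sigma .$$

Put $\beta=\log(2N/\delta)\le L$. Gaussian concentration shows that $z\in\mathcal K$ and $|g(z)|\le C\sigma\sqrt\beta$, except with probability $\delta/(16N^2)$.

**Fluctuation due to the choices.** Given $z\in\mathcal K$, the terms $\mathbf 1\{A_t\in W^+\}\,y^\top\psi_t(z,A_t)$, $t\in U'$, are independent and bounded by $C\sigma/\sqrt\lambda$. Their second moments sum to at most

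$$\sum_{t\in U'}\sum_{i,j\in W^+}p^I_{ti}\,\pi_t(j\mid z,i)(y^\top x_{ij})^2\le C\,y^\top\widehat Hy=C\sigma^2 .$$

Bernstein's inequality now gives $|x^\top(\widehat\theta-\theta^*)|\le C\sigma\sqrt\beta$, with total conditional failure probability at most $\delta/(8N^2)$.

**Widths.** For a set $\mathcal C$ as in Lemma A.4, the last round has

$$\widehat H\succeq M/2\succeq F/3\succeq H_{\mathcal C}/6 .$$

Every admissible set meets the hypothesis of that lemma in one of the runs. A union bound over the $N$ items, the at most $N+1$ runs and the at most $N+2$ admissible sets completes the proof. ∎

### A.5 Proof of Proposition 6.3

The parameter is $(\beta,\alpha_1,\dots,\alpha_T)\in[-1,1]^{T+1}$. Items $1$ and $2$ have revenue one and utilities $\beta$ and $-\beta$, and $\mathbb S=\{\{1\},\{2\}\}$. Item $1$ is displayed alone $n_0$ times. For each $k\le T$, two auxiliary items with utilities $\beta+\alpha_k$ and $\sqrt2\alpha_k$ are each displayed alone $m=\lceil15\ell\rceil$ times.

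Every purchase indicator has variance at least $1/10$. Also $(b+a)^2+2a^2\ge2b^2/3$, so $H_{\mathcal D}\succeq(mT/15)\,x_1x_1^\top$. The coverage claims follow.

Let $Q_{\beta,\alpha}$ be the law on $\{0,\dots,m\}^2$ of the purchase counts of one auxiliary pair. Up to a common normalizer, $Q_{0,\alpha}(a,b)$ equals $\binom ma\binom mb e^{(a+\sqrt2b)\alpha}$. The exponents are distinct, so these functions of $\alpha\in[-1,1]$ are linearly independent. We can therefore choose $(m+1)^2$ values of $\alpha$ whose vectors $Q_{0,\alpha}$ form a basis. Let $\overline Q$ be their average.

By continuity, there is $\beta_0\in(0,1)$, depending only on $m$, such that for $|\beta|\le\beta_0$ the law $\overline Q$ is a positive combination of the corresponding $Q_{\beta,\alpha}$. The coefficients necessarily sum to one.

Take $\beta=\pm b$ with $b=\beta_0/\sqrt{n_0}$, and draw the $\alpha_k$ independently from the matching mixture. The auxiliary data have the same law under both signs, since the order of purchases is uniform given the counts. The displays of item $1$ contribute a KL divergence of $n_0b\tanh(b/2)\le1/2$. By Pinsker's inequality, every rule picks the wrong item with average probability at least $1/4$. Its regret is then $\tanh(b/2)\ge c/\sqrt{n_0}$. ∎

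## Appendix B: Technical Lemmas

Fix $W$ and $\Sigma$ with $\|x_j\|_\Sigma^2\le3L^{-8}$ on $W$. Let $\gamma$ be the density of $\mathcal N(\theta^*,\Sigma)$, and let $z$ have law $\mu=f\gamma$ with $D(\mu)=\mathrm{KL}(\mu\|\gamma)<\infty$. Define

$$\mathcal E_{ij}(\mu)=\int\min\{\gamma(z),\gamma(z+\Sigma x_{ij})\}\Big(\sqrt{f(z+\Sigma x_{ij})}-\sqrt{f(z)}\Big)^2dz\le2 .$$

For an exchange with observation $t$, write $p=p_t^W$. Let $A\sim p$ be independent of $z$, let $A'$ be the index drawn, and put $u=z+\Sigma x_A$. The new state is $u-\Sigma x_{A'}$. Define

$$\Delta_t(\mu)=\mathrm{KL}\big(\mathrm{law}(u,A)\,\|\,\mathrm{law}(u,A')\big).$$

**Lemma B.1 (Exchange).** If $\mu=\gamma$, then $(u,A')$ and $(u,A)$ have the same law. In general, the exchange lowers $D$ by at least $\Delta_t(\mu)$, and $\sum_{i<j}p_ip_j\mathcal E_{ij}(\mu)\le2\Delta_t(\mu)$.

*Proof.* When $\mu=\gamma$, the density of $(u,A)$ at $(u,j)$ is

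$$p_j\gamma(u-\Sigma x_j)\propto\gamma(u)\exp\big(x_j^\top u-\tfrac12\|x_j\|_\Sigma^2\big).$$

Substituting $u=z+\Sigma x_i$ shows that the conditional law of the index given $u$ is $\pi_t(\cdot\mid z,i)$. This proves the first claim.

For general $\mu$, the chain rule writes $D(\mu)$ as $\Delta_t(\mu)$ plus the divergence between the laws of $u$ under $\mu$ and under $\gamma$. By data processing, the latter bounds the new divergence.

For the last claim, put $\gamma_j=\gamma(u-\Sigma x_j)$, $f_j=f(u-\Sigma x_j)$ and $\bar f=\sum p_j\gamma_jf_j/\sum p_j\gamma_j$. The densities of $(u,A)$ and $(u,A')$ are $p_j\gamma_jf_j$ and $p_j\gamma_j\bar f$. KL divergence dominates the squared $L^2$ distance between root densities, so

$$\Delta_t(\mu)\ge\int\sum_jp_j\gamma_j\big(\sqrt{f_j}-\sqrt{\bar f}\big)^2du .$$

Now multiply

$$\min\{\gamma_i,\gamma_j\}\big(\sqrt{f_i}-\sqrt{f_j}\big)^2\le2\gamma_i\big(\sqrt{f_i}-\sqrt{\bar f}\big)^2+2\gamma_j\big(\sqrt{f_j}-\sqrt{\bar f}\big)^2$$

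by $p_ip_j$, sum over $i<j$, and integrate. ∎

**Lemma B.2 (Prediction Error).** $\mathbb E_\mu\,\mathrm{bad}(p_t^W,p_t^W(z))\le C\Delta_t(\mu)+\iota$.

*Proof.* Write $p(z)=p_t^W(z)$ and $l_j(z)=\log(p_j(z)/p_j)$. For either sign, let

$$\varphi(z,j)=\min\{1,\ e^{3L(\pm l_j(z)-4)}\},\qquad a=\mathbb E\sum_jp_j\varphi(z,j),\qquad b=\mathbb E\sum_jp_j(z)\varphi(z,j).$$

Both $|l_j(u)-l_j(z)|$ and $|\log(\pi_t(j\mid z,A)/p_j(z))|$ are at most $6L^{-8}$. So $\mathbb E\varphi(u,A)$ and $\mathbb E\varphi(u,A')$ are within a factor $1.1$ of $a$ and $b$, respectively. By the triangle inequality in $L^2$, the square roots of these two expectations differ by at most $\sqrt{\Delta_t}$. Therefore $a\le3b+3\Delta_t$ and $b\le3a+3\Delta_t$.

For the plus sign, splitting according to whether $l_j(z)>3$ gives $a\le e^{-3}b+e^{-3L}$. For the minus sign, likewise $b\le e^{-3}a+e^{-3L}$. In both cases $a+b\le C\Delta_t+\iota$. Every bad index has $\varphi=1$ for one of the signs. ∎

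**Lemma B.3 (Confinement).** If confinement sends $\mu$ to $\mu'$, then $D(\mu')+\mathbb E_{\mu'}\Psi\le D(\mu)+\iota$.

*Proof.* The map is a diffeomorphism with inverse $z=z'+\Sigma\nabla\Psi(z')$. By a change of variables,

$$\log\frac{\mu'}\gamma(z')-\log\frac\mu\gamma(z)=\log\det\big(\mathrm{Id}+\Sigma\nabla^2\Psi(z')\big)+\tfrac12\|z'-\theta^*\|^2_{\Sigma^{-1}}-\tfrac12\|z-\theta^*\|^2_{\Sigma^{-1}}.$$

The first term is at most $\mathrm{tr}(\Sigma\nabla^2\Psi(z'))\le\Psi(z')$. The rest is at most $-(z'-\theta^*)^\top\nabla\Psi(z')$. After adding $\Psi(z')$, and writing $g_j=x_j^\top z'$, the total is at most

$$e^{-3L}\sum_{j\in W}\big[2\cosh g_j-(g_j-u_j^*)\sinh g_j\big].$$

Each bracket is negative when $|g_j|\ge B+3$, and is at most $(2B+5)e^{B+3}$ otherwise. Take expectations. ∎

Exchanges move $z$ by discrete jumps, so they control only finite differences of $f$. The next two lemmas show that this suffices after smoothing.

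**Lemma B.4 (Summation by Parts).** Let $\nu$ be the density of $\mathcal N(m,v\,\mathrm{Id})$, and let $g\nu$ be a probability density with finite second moment. Let $a$ satisfy $0<h:=|a|/\sqrt v\le1$. Put $X=a^\top(z-m)/v$ and

$$\mathcal E=\int\min\{\nu(z),\nu(z+a)\}\big(\sqrt{g(z+a)}-\sqrt{g(z)}\big)^2dz .$$

Then, under $g\nu$, we have $(\mathbb EX)^2\le C\mathcal E\,(1+\mathbb EX^2)+Ce^{-1/h^2}$.

*Proof.* Let $w=X/h$. It is standard normal under $\nu$, and it increases by $h$ when $z$ is shifted by $a$. With $\phi$ the standard normal density, Poisson summation gives

$$\Theta(w):=h\sum_{k\in\mathbb Z}\phi(w+kh)=1+2\sum_{l\ge1}e^{-2\pi^2l^2/h^2}\cos(2\pi lw/h).$$

The lattice mean $\bar w=-\Theta'(w)/\Theta(w)$ is thus $h$-periodic, with $|\bar w|\le e^{-1/h^2}$. Define

$$\Phi(z)=\sum_{k\ge1}(w+kh-\bar w)\,\nu(z+ka)=-\sum_{k\le0}(w+kh-\bar w)\,\nu(z+ka).$$

For $s\ge0$, comparison with integrals gives

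$$\sum_{k\ge0}(1+s+kh)e^{-skh-k^2h^2/2}\le C(1/h+s).$$

Use this in the first expression for $\Phi$, with $s=w+h$, when $w\ge-h/2$. Otherwise use it in the second, with $s=-w$. We obtain

$$|\Phi(z)|\le C(1/h+|w|)\min\{\nu(z),\nu(z+a)\}.$$

Since $\Phi(z-a)-\Phi(z)=(w-\bar w)\nu(z)$,

$$\mathbb E(w-\bar w)=\int\Phi(z)\big(g(z+a)-g(z)\big)\,dz .$$

Factor the last difference as a difference of squares and apply Cauchy–Schwarz. The integral is at most $C\sqrt{\mathcal E\,(h^{-2}+\mathbb Ew^2)}$ in absolute value. Multiply by $h$ and square. ∎

**Lemma B.5 (Smoothing).** Suppose $\Sigma^{-1}\preceq\sum_{i<j\in W^+}w_{ij}x_{ij}x_{ij}^\top$ with $w_{ij}\ge0$. After smoothing, the divergence from $\mathcal N(\theta^*,(1+1/L)\Sigma)$ is at most

$$\sum w_{ij}\big\{CL^2\mathcal E_{ij}(\mu)+\iota\,(1+\mathbb E_\mu\Psi)\big\}.$$

*Proof.* After a linear change of coordinates, $\Sigma=\mathrm{Id}$. Let $\tau=1/L$ and $Y=z+\sqrt\tau\,\xi$, with $\xi$ standard normal. Under $\gamma$, the conditional density $\nu_y$ of $z$ given $Y=y$ is Gaussian with mean $m_y=\theta^*+(y-\theta^*)/(1+\tau)$ and covariance $v\,\mathrm{Id}$, where $v=\tau/(1+\tau)$.

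Under $\mu$, the law of $Y$ has density $F(y)=\int f\nu_y$ relative to the smoothed Gaussian. The conditional density of $z$ is $f\nu_y/F(y)$. Differentiating,

$$\nabla\log F(Y)=\frac{\chi}{1+\tau},\qquad\chi=\mathbb E\Big[\frac{z-m_Y}v\,\Big|\,Y\Big]=\mathbb E\big[z-\theta^*-\sqrt L\,\xi\mid Y\big].$$

By (T3), the divergence is at most $\frac12\mathbb E|\chi|^2\le\frac12\sum w_{ij}\mathbb E(x_{ij}^\top\chi)^2$.

Fix a pair with $a=x_{ij}\ne0$, and put $X=a^\top(z-\theta^*-\sqrt L\,\xi)$. Apply Lemma B.4 conditionally on $Y$, with $h^2\le12L^{-8}(L+1)\le1/(3L)$. Call the resulting form $\mathcal E(Y)$. It is at most $2$. In its expectation the factor $F(y)$ cancels, and the integral over $y$ of a minimum is at most the minimum of the integrals. Hence $\mathbb E\,\mathcal E(Y)\le\mathcal E_{ij}(\mu)$. Splitting at $|X|=30L$ gives

$$\mathbb E(a^\top\chi)^2\le CL^2\mathcal E_{ij}(\mu)+C\,\mathbb E[X^2;|X|>30L]+\iota .$$

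Let $\zeta$ be the largest of $|x_i^\top z|$, $|x_j^\top z|$ and $|\sqrt L\,a^\top\xi|$. If $|X|>30L$, then $\zeta>9L$ and $X^2\le16\zeta^2\le Ce^{-6L}\cosh\zeta$. The Gaussian $\sqrt L\,a^\top\xi$ has variance at most one, so $\mathbb E\cosh\zeta\le e^{3L}\mathbb E_\mu\Psi+C$. The tail term is therefore at most $\iota(1+\mathbb E_\mu\Psi)$. ∎
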